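\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf On the exact Weyl multiplier for orthogonal polynomials\\ of a general measure on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a one-parameter natural exponential family, the best unbiased estimator is the mean square sum of a series $\sum c_np_n$ in orthonormal polynomials. By the Menshov--Rademacher theorem, which is optimal for general orthonormal systems, such a series converges almost everywhere if $\sum c_n^2\log^2n<\infty$. We show that orthogonal polynomials on the real line always do better. For every probability measure with finite moments, the condition $\sum c_n^2(\log n/\log\log n)^2<\infty$ is sufficient. No factor of smaller order works for all measures, even for expansions of continuous functions. The main step is a maximal inequality for the first $N$ partial sums, with a constant of the exact order $\log N/\log\log N$.
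\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\RR$ with infinite support and finite moments of every order. Let $p_0,p_1,\ldots$ be its orthonormal polynomials, $\deg p_n=n$. If $\sum c_n^2<\infty$, the partial sums
\begin{equation}\label{S}
S_t(x)=\sum_{n<t}c_np_n(x)
\end{equation}
converge in $L^2(\mu)$. We are concerned with their convergence $\mu$-almost everywhere.

The classical tool is the inequality of Rademacher (1922) and Menshov (1923): for pairwise orthogonal functions $f_1,\ldots,f_N$ on any measure space,
\begin{equation}\label{MR}
\Big\|\max_{t\le N}\Big|\sum_{n\le t}f_n\Big|\,\Big\|_2\le C\log(2N)\Big(\sum_n\|f_n\|_2^2\Big)^{1/2}.
\end{equation}
It gives a.e.\ convergence when $\sum c_n^2\log^2n<\infty$, and Menshov proved that this is best possible among all orthonormal systems. Better results for polynomials are known under assumptions on the weight or on the size of $p_n$; see Alexits (1961). For the Hermite and Laguerre weights, Muckenhoupt (1970) deduced from the theorem of Carleson (1966) that $\sum c_n^2<\infty$ is enough. On the unit circle, Denisov (2026) recently found a positive continuous weight for which square summability is not enough; see also Bessonov and Nicolau (2026). We know of no earlier improvement of \eqref{MR} that is valid for the polynomials of every measure on the line.

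Our starting point is the work of Papadatos (2022). He expands the uniformly minimum variance unbiased estimator (UMVUE) of the gamma model in Laguerre polynomials, and obtains an inversion formula for the Laplace transform that holds almost everywhere. The mean square part of that argument carries over to other natural exponential families. The pointwise part rests on Muckenhoupt's theorem, and so on the gamma weight. Since an estimator has to be evaluated at the observed point, one would like to know what replaces that theorem in an arbitrary family.

We show that the logarithm in \eqref{MR} is to be replaced by
\[
\rho_N=\frac{\log(N+16)}{\log\log(N+16)},
\]
and by nothing of smaller order. This is proved in Section \ref{sec.2}. The consequence for unbiased estimation and Laplace inversion is given in Section \ref{sec.3}.

Some ingredients are borrowed. The division into dense and sparse sets follows an idea of Fefferman (1973). Lemma \ref{lem.barrier} is a resolvent estimate in the spirit of Combes and Thomas (1973). The product construction used for sharpness is a limiting form of polynomial mapping; see Geronimo and Van Assche (1988).

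\section{On the almost everywhere convergence of orthogonal polynomial series}\label{sec.2}

\subsection{Preliminaries and two problems}

A positive nondecreasing sequence $w_n$ is a {\it Weyl multiplier} for $\mu$ if $\sum c_n^2w_n<\infty$ implies that \eqref{S} converges $\mu$-a.e.
\medskip

\noindent{\bf Problem 1.} How slowly can a sequence grow and still be a Weyl multiplier for every $\mu$?
\medskip

There is a finite version. Let $L_N$ be the least constant such that
\begin{equation}\label{LN}
\int\max_{t\le N}S_t(x)^2\,\ud\mu(x)\le L_N^2\sum_{n<N}c_n^2
\end{equation}
for all $\mu$ as above and all real $c_n$. Clearly $L_N$ is nondecreasing. Each $p_n$, taken with positive leading coefficient, depends continuously on the moments. Hence \eqref{LN} also holds for finitely supported measures with at least $N$ atoms.
\medskip

\noindent{\bf Problem 2.} What is the order of growth of $L_N$?
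\medskip

Throughout, the constants implied by $\lesssim$ and $O(\cdot)$ are absolute.

\subsection{Results}

\begin{theo}\label{theo.max}
There are absolute constants $0<C_1<C_2$ such that
\[
C_1\rho_N\le L_N\le C_2\rho_N,\qquad N=1,2,\ldots.
\]
\end{theo}

\begin{theo}\label{theo.weyl}
{\rm (A)} Let $\mu$ be any probability measure on $\RR$ with infinite support and finite moments. If $\sum c_n^2\rho_n^2<\infty$, then $\sum c_np_n$ converges $\mu$-a.e.

\noindent{\rm (B)} Let $w_n$ be positive and nondecreasing, with $w_n=o(\rho_n^2)$. There exist a compactly supported non-atomic probability measure $\mu$ and a continuous function $f$ whose coefficients $c_n=\int fp_n\,\ud\mu$ satisfy $\sum c_n^2w_n<\infty$, while $\sup_t|S_t(x)|=\infty$ for $\mu$-a.e.\ $x$.
\end{theo}

The idea of the upper bound is as follows. The usual proof of \eqref{MR} halves the range of indices $\log_2N$ times and pays a constant each time. We divide into $M$ parts, where $M$ is a small power of $\log N$, and show that the average cost of a division is still a constant. The reason is that, at most levels, the three-term recurrence prevents a block of indices from interacting with its left and right neighbours at once. The sum over the left neighbours can then be exchanged for the sum over all neighbours, which is a difference of two projections.

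\subsection{Proofs of the upper bounds}

We begin with three lemmas on a finite real symmetric tridiagonal matrix $J$ with $a_t=J_{t,t+1}>0$. Its indices are called {\it sites}. Its spectrum $\X$ is simple, and $e_x$, $x\in\X$, are real unit eigenvectors. A vector $u$ has coordinates $u_t$, and we also regard it as the function $u(x)=\ip{u}{e_x}$ on $\X$. The $\ell^2$ norm is the same in both pictures. For a function $\varphi$ of $x$, the product $\varphi u$ thus means $\varphi(J)u$. We write $P_A$ for the coordinate projection onto a set $A$ of sites, and $G_z=(J-z)^{-1}$.

A {\it segment} is a set of consecutive sites $A=\{\alpha,\ldots,\beta\}$ with $\alpha<\beta$. A {\it $z$-solution} on $A$ is a vector satisfying $((J-z)u)_t=0$ for $\alpha<t<\beta$. The $z$-solutions form a two-dimensional subspace of $\ell^2(A)$. For two of them, the Wronskian $W(u,v)=a_t(u_tv_{t+1}-u_{t+1}v_t)$ is constant for $\alpha\le t<\beta$.

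For $f\in\ell^2(A)$, let $V_zf$ be the unique $v\in\ell^2(A)$ with $v_\alpha=0$ and $((J-z)v)_t=f_t$ for $\alpha\le t<\beta$. The matrix $V_z$ is nonzero and strictly lower triangular, and its entries are polynomials in $z$. With $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm, put
\[
y_A(z)=1/\|V_z\|_{\rm HS}.
\]

\begin{lem}\label{lem.y}
{\rm (i)} $|y_A(z)-y_A(z')|\le|z-z'|$.

\noindent{\rm (ii)} $|W(u,v)|\le y_A(z)\|P_Au\|\,\|P_Av\|$ for $z$-solutions $u,v$.

\noindent{\rm (iii)} For real $x$ and disjoint segments $A_i\subset A$, we have $\sum_i1/y_{A_i}(x)\le1/y_A(x)$.

\noindent{\rm (iv)} For real $x'$,
\[
\int_\RR\frac{y_A(x)\,\ud x}{(x-x')^2+y_A(x')^2}\lesssim1.
\]
\end{lem}

\begin{proof}
The definition gives $V_z-V_{z'}=(z-z')V_{z'}V_z$, and (i) follows. For $s<t$ we have $u_sv_t-u_tv_s=W(u,v)V_z(t,s)$, since both sides obey the same recurrence in $t$ with the same initial values. By Lagrange's identity, $|W(u,v)|^2/y_A(z)^2$ is the Gram determinant of $P_Au$ and $P_Av$. This gives (ii). It also gives (iii), because $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices.

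For (iv), an affine change of $J$ allows us to assume $x'=0$ and $y_A(0)=1$. Let $r_p(t)$ be the squared norm of row $t$ of $V_x^p$. The Cauchy--Schwarz inequality gives $r_p(t)\le r_1(t)\sum_{s<t}r_{p-1}(s)$, whence the familiar Volterra bound $\|V_x^p\|_{\rm HS}^2\le\|V_x\|_{\rm HS}^{2p}/p!$. Since $V_z=\sum_{p\ge0}(z-x)^pV_x^{p+1}$, we obtain
\begin{equation}\label{growth}
\|V_z\|_{\rm HS}\lesssim\|V_x\|_{\rm HS}\exp\big(|z-x|^2\|V_x\|_{\rm HS}^2\big).
\end{equation}
The function $\Phi(z)=1+\log\|V_z\|_{\rm HS}$ is subharmonic, and $\Phi^*(d):=\max_{|z|\le d}\Phi(z)\ge1$. For $K=2^k$, $k\ge0$, let
\[
\Lambda_K=\{x\in\RR:\ |x|\ge1,\ y_A(x)\ge|x|/K\}.
\]
Suppose that $x\in\Lambda_K$ and $d=|x|\ge6K$. Then \eqref{growth} gives $\Phi^*(d)\lesssim K^2$. By (i), $\Phi\le0$ on the disc $|z-x|\le d/(2K)$. The three circles theorem, with centre $x$ and radii $d/(2K)$, $2d$, $4d$, yields
\[
\Phi^*(d)\le\frac{\log4K}{\log8K}\,\Phi^*(5d)=\Big(1-\frac1{k+3}\Big)\Phi^*(5d).
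\]
So a sequence of such values $d$, each at least five times the preceding one, has $O((k+3)^2)$ terms. Hence $\int_{\Lambda_K}\ud x/|x|\lesssim(k+3)^2$. For $|x|\ge1$ we have $y_A(x)\le2|x|$, and therefore
\[
\int_{|x|\ge1}\frac{y_A(x)}{x^2}\,\ud x\le\sum_K\frac2K\int_{\Lambda_K}\frac{\ud x}{|x|}\lesssim1.
\]
On $[-1,1]$ we have $y_A\le2$, which completes the proof.
\end{proof}

For a segment $\omega$ with at least $2q$ sites, define the {\it scale function}
\[
Y_{\omega,q}(x)=\min\ \max_{i\le q}y_{A_i}(x),\qquad x\in\RR,
\]
where the minimum is over all families of $q$ disjoint segments $A_i\subset\omega$. It is positive and $1$-Lipschitz, and it does not increase when $\omega$ is enlarged.

Write $Y=Y_{\omega,q}$ and choose points $x_k$, $k\in\mathbb Z$, with $x_{k+1}=x_k+Y(x_k)/100$. The {\it cells} of $Y$ are the intervals $I=\{x:|x-x_I|\le Y_I/50\}$, where $x_I$ runs through these points and $Y_I=Y(x_I)$. Each interval $[x-Y(x)/2,\,x+Y(x)/2]$ meets $O(1)$ cells. By normalizing rescaled copies of a fixed bump function, we get smooth functions $\chi_I\ge0$, supported in $I$, with
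\[
\sum_I\chi_I^2=1,\qquad|\chi_I^{(p)}|\lesssim Y_I^{-p}\quad(p\le6).
\]
Put $z_I=x_I+iY_I$ and $[u]_I=Y_I\|G_{z_I}u\|$.

\begin{lem}\label{lem.cells}
{\rm (i)} $\sum_I[u]_I^2\lesssim q\|u\|^2$ for every $u$.

\noindent{\rm (ii)} $\sum_{x\in\X\cap I}\|P_\omega e_x\|^2\le9q$ for every cell $I$.

\noindent{\rm (iii)} For real $x_0$, $\omega$ contains at most $5q$ disjoint segments with $y_A(x_0)\le2Y(x_0)$.
\end{lem}

\begin{proof}
Fix $x'$ and let $A_1,\ldots,A_q$ attain $Y(x')$. Then $Y\le\sum_iy_{A_i}$ everywhere. By the Lipschitz property and Lemma \ref{lem.y}(iv),
\[
\sum_I\frac{Y_I^2}{|x'-z_I|^2}\lesssim\int\frac{Y(x)\,\ud x}{(x-x')^2+Y(x')^2}\lesssim q,
\]
which proves (i).

Now fix $x_0$. Remove from $\omega$ its shortest initial segment with $y_A(x_0)\le Y(x_0)/2$, mark the last site of that segment, and repeat as long as possible. Fewer than $q$ sites get marked. The unmarked sites form at most $q$ runs $A'$, each of which is a single site or has $y_{A'}(x_0)>Y(x_0)/2$. By Lemma \ref{lem.y}(iii), a run contains at most four disjoint segments with $y_A(x_0)\le2Y(x_0)$. This proves (iii).

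For (ii), take $x_0=x_I$ and a run $A'$ with at least two sites. Let $Q$ be the orthogonal projection onto the $x_0$-solutions in $\ell^2(A')$. For $x\in\X\cap I$ and $u=P_{A'}e_x$, the vector $u-(x-x_0)V_{x_0}u$ is an $x_0$-solution. Hence $\|u-Qu\|\le\|u\|/2$, and so $\|u\|\le2\|Qe_x\|$. As $\sum_x\|Qe_x\|^2=2$, the run contributes at most $8$ to the sum in (ii). A single site contributes at most $1$.
\end{proof}

\begin{lem}\label{lem.barrier}
Let $I$ be a cell of a scale function, and let $A_1,\ldots,A_M$ be disjoint segments with $y_{A_i}(x_I)\le2Y_I$. Let $u$ and $v$ be real vectors, supported respectively to the left and to the right of all the $A_i$. Then
\[
|\ip{\chi_I^2u}{v}|\lesssim M^{-5}[u]_I[v]_I.
\]
\end{lem}

\begin{proof}
Order the segments from left to right. Let $\eta=\operatorname{Im}\zeta>0$. Take nonzero vectors $\psi^-$ and $\psi^+$ solving $(J-\zeta)\psi=0$ at all sites except the last and the first one, respectively. Summation by parts gives
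\[
a_t\operatorname{Im}\big(\overline{\psi^-_t}\psi^-_{t+1}\big)=\eta\|P_{\le t}\psi^-\|^2,\qquad
a_t\operatorname{Im}\big(\overline{\psi^+_t}\psi^+_{t+1}\big)=-\eta\|P_{>t}\psi^+\|^2.
\]
Taking imaginary parts and using the arithmetic--geometric mean inequality, we get
\[
|W(\psi^-,\psi^+)|=a_t|\psi^-_t\psi^+_t|\,\Big|\frac{\psi^-_{t+1}}{\psi^-_t}-\frac{\psi^+_{t+1}}{\psi^+_t}\Big|
\ge2\eta\|P_{\le t}\psi^-\|\,\|P_{>t}\psi^+\|.
\]
If $t$ is the last site of $A_i$, Lemma \ref{lem.y}(ii) now shows that
\begin{equation}\label{decay}
\|P_{>t}\psi^+\|\le\frac{y_{A_i}(\zeta)}{2\eta}\|P_{A_i}\psi^+\|.
\end{equation}

Put $Y=2Y_I$ and $z=x_I+4iY$, and let $|\zeta-z|=Y$. Then $3Y\le\eta\le5Y$ and $y_{A_i}(\zeta)\le\eta+2Y$, so the factor in \eqref{decay} is at most $5/6$. From $A_1$ onwards, $G_\zeta u$ is a multiple of $\psi^+$. Another summation by parts shows that $\ip{G_\zeta u}{v}$ is, up to sign, the Wronskian of $G_\zeta u$ and $G_\zeta v$ on $A_M$. Applying Lemma \ref{lem.y}(ii) on $A_M$ and \eqref{decay} on the other segments, we find
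\begin{equation}\label{resolvent}
|\ip{G_\zeta u}{v}|\lesssim Y(5/6)^M\|G_\zeta u\|\,\|G_\zeta v\|\lesssim Y^{-1}(5/6)^M[u]_I[v]_I.
\end{equation}

Let $B(x)=(x-\bar z)/(x-z)$ and $f_k(x)=B(x)^k/(x-z)$. For $k\ge0$ and real $x$,
\[
f_k(x)=\frac1{2\pi i}\oint_{|\zeta-z|=Y}\frac{f_k(\zeta)}{x-\zeta}\,\ud\zeta,
\]
and $|f_k|\le9^k/Y$ on the contour. So $|\ip{f_ku}{v}|$ is at most $9^k$ times the bound \eqref{resolvent}. The same holds for $f_{-k-1}=\overline{f_k}$.

Finally, $B$ maps $\RR\cup\{\infty\}$ onto the unit circle. Expanding in a Fourier series there, we have
\[
\chi_I(x)^2=\frac{Y^2}{|x-z|^2}\sum_{k\in\mathbb Z}\gamma_kB(x)^k,\qquad|\gamma_k|\lesssim(1+|k|)^{-6}.
\]
By the Cauchy--Schwarz inequality, the terms with $|k|>M/20$ contribute $O(M^{-5})[u]_I[v]_I$. For the other terms we use $Y^2B^k/|x-z|^2=Y(f_k-f_{k-1})/(8i)$. They contribute $O\big(9^{M/20}(5/6)^M\big)[u]_I[v]_I$, and $9^{1/20}\cdot5/6<1$.
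\end{proof}

We turn to the maximal operator. Let $M\ge6$, and suppose that the sites of $J$ are $0,\ldots,M^H-1$. The {\it blocks of level $j$} are the sets $\{kM^j,\ldots,(k+1)M^j-1\}$. Fix any map $x\mapsto t(x)$ from $\X$ to the sites, and put $E_\omega=\{x:t(x)\in\omega\}$.

A block $\omega$ of level $j<H$ lies in one block $\Omega$ of level $j+1$, its parent. For a real vector $c$, let $c_\omega^-$ and $c_\omega^+$ be its restrictions to the parts of $\Omega$ to the left and to the right of $\omega$. Define
\[
T_jc=\sum_{\omega\text{ of level }j}\one_{E_\omega}c_\omega^-,\qquad\text{so that}\qquad\sum_{j<H}(T_jc)(x)=(P_{<t(x)}c)(x).
\]
At each level,
\begin{equation}\label{trivial}
\sum_\omega\|c_\omega^\pm\|^2\le M\|c\|^2,\qquad\text{and hence}\qquad\|T_j\|\le\sqrt M.
\end{equation}
Since $c_\omega^-+c_\omega^+=P_\Omega c-P_\omega c$, we also have, for any vectors $v_\omega$ and with no loss in $M$,
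\begin{equation}\label{both}
\Big|\sum_\omega\ip{v_\omega}{c_\omega^-+c_\omega^+}\Big|^2\lesssim\Big(\sum_\omega\|v_\omega\|^2+\sum_\Omega\Big\|\sum_{\omega\subset\Omega}v_\omega\Big\|^2\Big)\|c\|^2.
\end{equation}

\begin{prop}\label{prop}
Let $b\ge2$, let $R\ge M^{20}$ be a multiple of $M^6$, and let $b+R\le H$. There is a set $\G\subset\X$ such that
\[
\|\one_{\X\setminus\G}T_i\|\lesssim1\ \text{ for each }i<b,\qquad\Big\|\one_\G\sum_{b\le j<b+R}T_j\Big\|\lesssim R.
\]
\end{prop}

\begin{proof}
The letter $\tau$ always denotes a block of level $b$, and $\tau_j$ is the block of level $j\ge b$ containing it. Write $Y_\omega=Y_{\omega,3M}$ and $Z_\omega=Y_{\omega,M}$. The {\it cells of $\omega$} are those of $Y_\omega$. Divide the levels $[b,b+R)$ into $M^6$ {\it windows} $[s,s')$ of length $R/M^6$.
\medskip

\noindent{\it Step 1: the set $\G$.}
Let $I$ be a cell of a block $\omega$ of level at least $b$. If $h\in\ell^2(\omega)$, then on each side of $\omega$ the vector $G_{z_I}h$ is a multiple of a fixed solution. So the space $\ell^2(\omega)+G_{z_I}\ell^2(\omega)$ exceeds $\ell^2(\omega)$ by at most two dimensions. Let $m_I(x)$ be the squared norm of the projection of $e_x$ onto this space. By Lemma \ref{lem.cells}(ii), $\sum_{x\in I}m_I(x)\lesssim M$.

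Call $\tau\subset\omega$ {\it $D$-dense in $I$} if $\sum_{x\in E_\tau\cap I}m_I(x)\ge1/D$. The sets $E_\tau$ are disjoint, so
\begin{equation}\label{packing}
\text{only $O(MD)$ blocks $\tau$ are $D$-dense in a given cell.}
\end{equation}
Call $x\in E_\tau$ {\it $(j,D)$-sparse} if it lies in some cell of $\tau_j$ in which $\tau$ is not $D$-dense.

For $h\in\ell^2(\tau_j)$ and $x$ in a cell $I$ of $\tau_j$, we have
\[
|h(x)|^2=|x-z_I|^2\,|(G_{z_I}h)(x)|^2\le2[h]_I^2\,m_I(x).
\]
By Lemma \ref{lem.cells}(i), the sum of $|h(x)|^2$ over the $(j,D)$-sparse points of $E_\tau$ is $O(M/D)\|h\|^2$. Apply this with $h=c_\omega^-$ for each block $\omega\subset\tau$ of level $i<b$. By \eqref{trivial},
\begin{equation}\label{sparse}
\|\one_{\{(j,D)\text{-sparse}\}}T_i\|^2\lesssim M^2/D.
\end{equation}

Let $\G$ consist of the points that are $(j,M^3)$-sparse for at most $R/M$ levels $j\in[b,b+R)$, and are not $(s',M^8)$-sparse for any window $[s,s')$. Then
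\[
\one_{\X\setminus\G}\le\frac MR\sum_j\one_{\{(j,M^3)\text{-sparse}\}}+\sum_{s'}\one_{\{(s',M^8)\text{-sparse}\}},
\]
and \eqref{sparse} gives the first assertion. For the second, we fix real unit vectors $c$ and $g$, with $g(x)=0$ off $\G$, and show that $\sum_j|\ip{g}{T_jc}|\lesssim R$.
\medskip

\noindent{\it Step 2: stationary points.}
Call $x\in E_\tau$ {\it stationary at level $j$} if $Y_{\tau_{j+1}}(x)\ge Z_{\tau_j}(x)$. We claim that
\begin{equation}\label{stationary}
\|\one_{\{\text{stationary at }j\}}T_jc\|\lesssim1.
\end{equation}
For $\omega$ of level $j$, let $\theta_\omega$ be the sum of $\chi_I^2$ over those cells of $Z_\omega$ that contain a stationary point of $E_\omega$. If $\theta_\omega(x')>0$, the Lipschitz property gives $Z_\omega(x')\le2Y_\Omega(x')$. By Lemma \ref{lem.cells}(iii), this holds for at most $15$ blocks $\omega\subset\Omega$, so $\sum_{\omega\subset\Omega}\theta_\omega\le15$. The square of the left side of \eqref{stationary} is at most
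\[
\sum_\omega\ip{\theta_\omega c_\omega^-}{c_\omega^-}\le\sum_\omega\|\theta_\omega^{1/2}(P_\Omega c-P_\omega c)\|^2+2\sum_\omega|\ip{\theta_\omega c_\omega^-}{c_\omega^+}|.
\]
The first sum on the right is $O(1)$. The second is $O(M^{-3})$, by Lemma \ref{lem.barrier}, Lemma \ref{lem.cells}(i) and \eqref{trivial}. This proves the claim.
\medskip

\noindent{\it Step 3: errors that are small on average.}
Put $g_\tau=\one_{E_\tau}g$. Given a window $[s,s')$, split this vector according to sites:
\[
g_\tau=g_\tau^L+g_\tau^0+g_\tau^1+g_\tau^R.
\]
The four parts live, respectively, to the left of $\tau_{s'}$, on $\tau_s$, on $\tau_{s'}\setminus\tau_s$, and to the right of $\tau_{s'}$. Next, let
\[
\N_j(\tau)=\{x'\in\X:\ |x'-x|\le Y_{\tau_j}(x)/10\text{ for some }x\in\G\cap E_\tau\}.
\]
These sets decrease with $j$. For $j\in[s,s')$ define
\[
\mathcal B_j(\tau)=\big(\N_s(\tau)\setminus\N_{s'}(\tau)\big)\ \cup\bigcup_{\tau'\subset\tau_{j+1}\setminus\tau_j}\N_{s'}(\tau'),
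\]
\[
\varepsilon_j^2=\sum_\tau\Big(\|g_\tau^1\|^2+\|\one_{\mathcal B_j(\tau)}g_\tau^L\|^2+\|\one_{\mathcal B_j(\tau)}g_\tau^R\|^2\Big).
\]
We claim that
\begin{equation}\label{errors}
\sum_{b\le j<b+R}\varepsilon_j^2\lesssim RM^{-5}.
\end{equation}

Fix $\tau$ and let the window vary. The vectors $g_\tau^1$ live on disjoint sets of sites, and the sets $\N_s(\tau)\setminus\N_{s'}(\tau)$ are disjoint. The functions $g_\tau^L$ are the partial sums of an orthogonal series with $M^6$ terms, and so are the $g_\tau^R$. By \eqref{MR}, the vectors $g_\tau^1$ and the first parts of the sets $\mathcal B_j(\tau)$ together contribute $O(RM^{-6}\log^2M)$ to \eqref{errors}.

For the second parts, fix a window, a block $\tau$ and a point $x'$. Suppose that $x'\in\N_{s'}(\tau')$ with $\tau'\subset\tau_{s'}$. Then some point of $\G\cap E_{\tau'}$ lies within $Y_{\tau_{s'}}(x')/9$ of $x'$. So $\tau'$ is $M^8$-dense in one of $O(1)$ cells of $\tau_{s'}$ determined by $x'$. By \eqref{packing} there are $O(M^9)$ such blocks $\tau'$, and each lies in $\tau_{j+1}\setminus\tau_j$ for at most one $j$. Summing over the windows gives a contribution $O(M^{15})$. As $R\ge M^{20}$, \eqref{errors} follows.
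\medskip

\noindent{\it Step 4: the main estimate.}
Fix $j\in[s,s')$, and let $\omega$ run through the blocks of level $j$. Consider the pairs $(\tau,I)$ such that $I$ is a cell of $\omega=\tau_j$, $I$ meets $\G\cap E_\tau$, and $\tau$ is $M^3$-dense in $I$. Call such a pair {\it left-active} if $\omega$ contains, to the left of $\tau_s$, $M$ disjoint segments with $y_A(x_I)\le2Y_I$. Call it {\it right-active} if it is not left-active but there are $M$ such segments to the right of $\tau_s$. By \eqref{packing}, each cell occurs in $O(M^4)$ active pairs. We show that
\begin{equation}\label{main}
\Big|\sum_{(\tau,I)\text{ active}}\ip{\chi_I^2g_\tau}{c_\omega^-}\Big|\lesssim1+M^{5/2}\varepsilon_j.
\end{equation}

For the moment, all sums run over left-active pairs. Put $u_\tau=g_\tau^0+g_\tau^R$. Then
\begin{equation}\label{split}
\begin{split}
\ip{\chi_I^2g_\tau}{c_\omega^-}={}&\ip{\chi_I^2g_\tau^L}{c_\omega^-+c_\omega^+}+\ip{\chi_I^2g_\tau^1}{c_\omega^-}\\
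&+\ip{\chi_I^2u_\tau}{c_\omega^-}-\ip{\chi_I^2g_\tau^L}{c_\omega^+}.
\end{split}
\end{equation}
Lemma \ref{lem.barrier} applies to the last two terms. By the Cauchy--Schwarz inequality, Lemma \ref{lem.cells}(i) and \eqref{trivial}, their total is
\[
\lesssim M^{-5}\cdot M^{1/2}\cdot(M^4\cdot M\cdot M)^{1/2}\le1.
\]
For the second term, note that
\begin{equation}\label{ring}
\sum_{\omega,I}\Big\|\chi_I\sum_\tau g_\tau^1\Big\|^2\lesssim M^4\varepsilon_j^2.
\end{equation}
By \eqref{trivial}, the total of the second terms is therefore $O(M^{5/2}\varepsilon_j)$.

To the first term we apply \eqref{both}, with $v_\omega=\sum_I\sum_{\tau\subset\omega}\chi_I^2g_\tau^L$. For each cell of $\omega$ put $\alpha_I=\chi_I\sum_\tau g_\tau^L$ and $\beta_I=\chi_I\sum_\tau u_\tau$. Then
\[
\|\alpha_I\|^2\le\|\alpha_I+\beta_I\|^2+2|\ip{\alpha_I}{\beta_I}|,\qquad\alpha_I+\beta_I=\chi_I\sum_\tau(g_\tau-g_\tau^1).
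\]
The segments attached to $(\tau,I)$ separate $u_\tau$ from $g_{\tau'}^L$ for every $\tau'\subset\omega$. Hence Lemmas \ref{lem.barrier} and \ref{lem.cells}(i) give $\sum_{\omega,I}|\ip{\alpha_I}{\beta_I}|\lesssim M^{-5}\cdot M^4\cdot M=1$. The functions $g_\tau$ have disjoint supports in $\X$. Using \eqref{ring} and $\sum_I\chi_I^2=1$, we get
\begin{equation}\label{v1}
\sum_\omega\|v_\omega\|^2\le\sum_{\omega,I}\|\alpha_I\|^2\lesssim1+M^4\varepsilon_j^2.
\end{equation}

It remains to add the $v_\omega$ within a parent $\Omega$. Let $\mathcal D_\omega$ be the set of points that lie in $\N_{s'}(\tau)$ for some $\tau\subset\omega$, but for no $\tau\subset\Omega\setminus\omega$. The sets $\mathcal D_\omega$, $\omega\subset\Omega$, are disjoint. For an active pair we have $\X\cap I\subset\N_j(\tau)\subset\N_s(\tau)$, and therefore $(\X\cap I)\setminus\mathcal D_\omega\subset\mathcal B_j(\tau)$. At any point, $O(M^4)$ blocks $\tau$ contribute to $v_\omega$. Thus $\sum_\omega\|\one_{\X\setminus\mathcal D_\omega}v_\omega\|^2\lesssim M^4\varepsilon_j^2$, and
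\begin{equation}\label{v2}
\sum_\Omega\Big\|\sum_{\omega\subset\Omega}v_\omega\Big\|^2\le2\sum_\omega\|v_\omega\|^2+2M\sum_\omega\|\one_{\X\setminus\mathcal D_\omega}v_\omega\|^2\lesssim1+M^5\varepsilon_j^2.
\end{equation}
Now \eqref{both}, \eqref{v1} and \eqref{v2} prove \eqref{main} for the left-active pairs.

For the right-active pairs, the same argument with left and right exchanged bounds $\sum\ip{\chi_I^2g_\tau}{c_\omega^+}$. Moreover, $\sum\ip{\chi_I^2g_\tau}{c_\omega^-+c_\omega^+}=O(1)$ by \eqref{both}, because the sets $E_\omega$ are disjoint. Subtracting completes the proof of \eqref{main}.
\medskip

\noindent{\it Step 5: summation.}
Suppose that $x\in\G\cap E_\tau$ is not $(j,M^3)$-sparse, and that it is non-stationary at some level $j'\in[s,j)$. Then
\[
Y_{\tau_j}(x)\le Y_{\tau_{j'+1}}(x)<Z_{\tau_{j'}}(x)\le Z_{\tau_s}(x).
\]
Of the $3M$ segments attaining $Y_{\tau_j}(x)$, fewer than $M$ therefore lie in $\tau_s$, and at most two others meet $\tau_s$. So at least $M$ of them lie on one side of $\tau_s$. By the Lipschitz property, $(\tau,I)$ is active for every cell $I$ of $\tau_j$ containing $x$.

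The function $g-\sum_{\rm active}\chi_I^2g_\tau$ is bounded pointwise by $|g|$. By what we have just seen, it is supported on the points stationary at $j$, together with the set $\mathcal E_j$ of those points of $\G$ that are $(j,M^3)$-sparse or have $j$ as their first non-stationary level in the window. From \eqref{trivial}, \eqref{stationary} and \eqref{main},
\[
|\ip{g}{T_jc}|\lesssim1+M^{5/2}\varepsilon_j+M^{1/2}\|\one_{\mathcal E_j}g\|.
\]
Each point lies in at most $R/M+M^6\le2R/M$ of the sets $\mathcal E_j$. Summing over $j$ with the Cauchy--Schwarz inequality and \eqref{errors}, we obtain $O(R)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{theo.max}]
Since $L_N\le\sqrt N$, we may assume that $M=\lfloor(\log N)^{1/22}\rfloor\ge6$. Let $R_*=2^pM^{20}$, where $p$ is the least integer with $2^p\ge M$ and $M^{R_*}\ge2N$. Then $R_*\lesssim M^{21}+\log N/\log M\lesssim\rho_N$. Put $H=R_*+2$.

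By a theorem of Richter (1957), the integrals of $k$ integrable functions are reproduced by a positive measure with at most $k$ atoms. Apply this to $1,x,\ldots,x^{2N-2}$ and $\max_{t\le N}S_t^2$, and then add atoms with masses tending to zero. We see that it suffices to treat measures with exactly $M^H$ atoms. Let $J$ be the matrix of multiplication by $x$ in the basis $(p_n)$, and put $c_n=0$ for $n\ge N$. We may take $e_x=\big(p_n(x)\sqrt{\mu\{x\}}\,\big)_n$. If $t(x)\le N$ attains the maximum, then the left side of \eqref{LN} equals $\|\sum_{j<H}T_jc\|^2$.

Let $F(R)$ be the largest norm of a sum of $R$ consecutive operators $T_j$ with $j\ge2$. Let $R$ be a multiple of $M^{20}$. Split a sum of $2R$ such operators into its lower half $T'$ and its upper half $T''$, and apply Proposition \ref{prop} with $b$ the first level of $T''$. We get
\[
\|T'+T''\|\le\|\one_\G T'+\one_{\X\setminus\G}T''\|+\|\one_{\X\setminus\G}T'\|+\|\one_\G T''\|\le\sqrt2\,F(R)+O(R).
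\]
Thus $F(2R)/(2R)\le2^{-1/2}F(R)/R+O(1)$. By \eqref{trivial}, $F(M^{20})/M^{20}\le\sqrt M$. Hence $F(R_*)/R_*\le2^{-p/2}\sqrt M+O(1)\lesssim1$. Adding $T_0$ and $T_1$, we conclude that $L_N\lesssim R_*+\sqrt M\lesssim\rho_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.weyl}{\rm (A)}]
Let $f$ be the $L^2(\mu)$ sum of the series. Then $\sum_k\|f-S_{2^k}\|_2^2\lesssim\sum c_n^2\log(n+2)<\infty$, so $S_{2^k}\to f$ a.e. By the bound just proved,
\[
\sum_k\int\max_{2^k\le t\le2^{k+1}}(S_t-S_{2^k})^2\,\ud\mu\lesssim\sum_nc_n^2\rho_n^2<\infty.
\]
So these maxima tend to zero a.e.
\end{proof}

\subsection{Proofs of sharpness}

A measure with $d$ atoms $x_i$ and masses $\pi_i$ determines the orthogonal matrix $U(i,t)=\sqrt{\pi_i}\,p_t(x_i)$, $0\le t<d$. Let $\mathcal J$ be the class of limits of such matrices, with changes of sign of rows and columns allowed. Before limits are taken, these are exactly the orthogonal matrices whose rows are the eigenvectors of a symmetric tridiagonal matrix with nonzero off-diagonal entries. So reversing the order of the columns preserves $\mathcal J$.

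We use the following observation three times. Suppose that the masses are fixed while the atoms depend on $\delta$, and that the values of some polynomials of degrees $0,\ldots,d-1$ converge to a basis as $\delta\to0$. Then the values of the orthonormal polynomials converge, up to sign, to the Gram--Schmidt orthonormalization of that basis.
\medskip

\noindent{\it Products.}
Let $\mu$ have $d$ atoms $a$ and polynomials $p_n$. Let $\nu$ have finitely many atoms $y$ and polynomials $q_t$. Put $\Pi(x)=\prod_a(x-a)$, and place the mass $\mu\{a\}\nu\{y\}$ at the root of $\Pi(x)=\delta y$ near $a$. The polynomial $p_n(x)q_t(\Pi(x)/\delta)$ has degree $n+dt$, and its value at that root tends to $p_n(a)q_t(y)$. So the orthonormal polynomial of degree $n+dt$ has the same limit. In particular, $\mathcal J$ is closed under tensor products, the columns being ordered lexicographically with the last factor most significant.

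\begin{lem}\label{lem.example}
Let $k\ge2$ and $N=(k^2+1)^{2k}$. There is a probability measure $\nu$ with $2N$ atoms and orthonormal polynomials $q_t$, and there are numbers $\gamma_t$, $1\le t<2N$, with $\sum\gamma_t^2=1$, such that
\begin{equation}\label{example}
\Big|\sum_t\gamma_tq_t\Big|<2\ \text{ at every atom},\qquad\max_n\Big|\sum_{t<n}\gamma_tq_t\Big|>\frac k{18}\ \text{ on a set }\Gamma,
\end{equation}
where $\nu(\Gamma)\ge e^{-5}$.
\end{lem}

\begin{proof}
Put $d=k^2+1$, $r=1-1/k$ and $s=\sqrt{1-r^2}$. With $\mathbf e_1,\ldots,\mathbf e_d$ the standard basis of $\RR^d$, define unit vectors by $v_{d-1}=\mathbf e_d$ and $v_{t-1}=s\mathbf e_t+rv_t$. Place the mass $v_0(i)^2$ at $\delta^i$. The values of $\prod_{j=1}^t(1-x/\delta^j)$ tend to $\one_{\{i>t\}}$, and $v_0\one_{\{i>t\}}$ is a multiple of $v_t$. Hence $\mathcal J$ contains the Helmert-type matrix $U$ with columns
\[
v_0,\qquad r\mathbf e_t-sv_t\quad(1\le t<d).
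\]
Take $c_0=-(1+r)/s$ and $c_t=1$ for $t\ge1$, so that $\|c\|^2=k^2+2k-1$. In a row $i<d$,
\[
\sum_{t<i}c_tU(i,t)=-(1+r)r^{i-1}-s^2\sum_{t=1}^{i-1}r^{i-t-1}=-(1+r).
\]
The term $t=i$, which we call the diagonal term, equals $r$, and later terms vanish. So the full sum is $-1$. In row $d$ the square of the full sum is $\|c\|^2-k^2>0$.

Form the tensor product of $2k$ copies of $(U,c)$, reversing the order of the columns and of the coefficients in the even-numbered copies. Call a row {\it regular} if all its $2k$ digits are less than $d$. In a regular row the full sum is $1$. Stop the sum just before the product of the diagonal terms, and group the earlier terms by the most significant digit $l$ in which they differ from it. Even $l$ contribute nothing, and we get
\[
-(1+r)\sum_{l\text{ odd}}r^{2k-l}(-1)^{l-1}.
\]
This has modulus at least $kr^{2k}\ge k/16$. There are $k^{4k}$ regular rows, and the squared norm of the coefficient vector is at most $e^4k^{4k}$. No row has full sum zero.

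Approximate this matrix by one that comes from a measure, and normalize the coefficients. We obtain a measure with $N$ atoms $x_i$ and masses $\pi_i$, together with a function $f=\sum_{t<N}c_tp_t$ of norm one which vanishes at no atom. At the regular atoms $\max_t|S_t|\ge k|f|/17$, and the sum of $\pi_if(x_i)^2$ over them is at least $e^{-5}$.

Finally, let $\Pi(x)=\prod_i(x-x_i)$. For each $i$ and each sign, place the mass $\pi_if(x_i)^2/2$ at the root of $\Pi(x)=\pm\delta/f(x_i)$ near $x_i$. This defines $\nu$. As $\delta\to0$, the polynomials of degree less than $N$ give all functions of $i$. The polynomials $\Pi p_t/\delta$ tend to the functions $\pm p_t(x_i)/f(x_i)$, which are orthonormal and orthogonal to the functions of $i$. So these are the limits of $q_{N+t}$. Take $\gamma_{N+t}=c_t$, all other $\gamma_t=0$, and $\delta$ small.
\end{proof}

Lemma \ref{lem.example} shows that $L_{2N}\gtrsim k$ for $N=(k^2+1)^{2k}$. Here $\rho_{2N}$ is of the order of $k$, and $L_N$ is nondecreasing. This completes the proof of Theorem \ref{theo.max}.

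\begin{proof}[Proof of Theorem \ref{theo.weyl}{\rm (B)}]
We construct measures $\mu_j$ with $d_j$ atoms and numbers $\eta_j>0$, starting from a point mass $\mu_0$ and $\eta_0=1$. Given $\mu_{j-1}$, take $\nu_j$, $\gamma^{(j)}$, $\Gamma_j$ from Lemma \ref{lem.example} with $k=k_j$, and put $d_j=2(k_j^2+1)^{2k_j}d_{j-1}$. Since $w_{d_j}=o(k_j^2)$ as $k_j\to\infty$, we can choose $k_j$ so that
\begin{equation}\label{choice}
j/k_j\le2^{-j},\qquad(j/k_j)^2\,w_{d_j}\le2^{-j}.
\end{equation}
Let $\mu_j$ be given by the product construction applied to $\mu_{j-1}$ and $\nu_j$. For small $\delta$, the new atoms lie within $\eta_{j-1}$ of the old ones. Also, the strict inequalities \eqref{example} hold with $q_t$ replaced by the orthonormal polynomial of $\mu_j$ of degree $d_{j-1}t$. The second inequality holds at the atoms whose last coordinate is in $\Gamma_j$.

Choose $\eta_j\le\eta_{j-1}/2$ less than a fifth of the smallest gap between atoms of $\mu_j$. Take it so small that these inequalities persist when the mass of $\mu_j$ is moved by at most $2\eta_j$, and the resulting polynomials are evaluated within $2\eta_j$ of the atoms.

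Let $\xi_1,\xi_2,\ldots$ be independent with laws $\nu_1,\nu_2,\ldots$, and let $X_j$ be the atom of $\mu_j$ labelled by $(\xi_1,\ldots,\xi_j)$. Then $X_j\to X$ with $|X-X_j|\le2\eta_j$. The law $\mu$ of $X$ is compactly supported and non-atomic. With $p_n$ its orthonormal polynomials, put
\[
f=\sum_{j\ge1}\frac j{k_j}\sum_{t\ge1}\gamma^{(j)}_t\,p_{d_{j-1}t}.
\]
The $j$-th inner sum involves only degrees in $[d_{j-1},d_j)$, and is bounded by $2$ on the support of $\mu$. By \eqref{choice}, $f$ is continuous on the support, and its coefficients satisfy $\sum c_n^2w_n<\infty$. We extend $f$ to a bounded continuous function on $\RR$.

When $\xi_j\in\Gamma_j$, two of the partial sums $S_t(X)$ differ by more than $j/18$. By the Borel--Cantelli lemma, this happens for infinitely many $j$ with probability one.
\end{proof}

\section{Best unbiased estimators and Laplace inversion}\label{sec.3}

Let $\sigma$ be a positive measure on $\RR$ with infinite support, whose Laplace transform $\phi_\sigma(\lambda)=\int e^{-\lambda x}\ud\sigma(x)$ is finite on an open interval $\Theta$. Let $X$ have the law
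\[
\ud\mu_\lambda(x)=e^{-\lambda x}\,\ud\sigma(x)/\phi_\sigma(\lambda),\qquad\lambda\in\Theta.
\]
The statistic $X$ is complete and sufficient. So any $u(X)$ with finite variance for all $\lambda$ is the UMVUE of its mean $h(\lambda)=\E_\lambda u(X)$. Finding $u$ from $h$ amounts to inverting the Laplace transform
\[
\phi(\lambda):=h(\lambda)\phi_\sigma(\lambda)=\int e^{-\lambda x}u(x)\,\ud\sigma(x).
\]

Fix $\lambda_0\in\Theta$ and let $p_n$ be the orthonormal polynomials of $\mu_{\lambda_0}$. They are complete, since $\mu_{\lambda_0}$ has an exponential moment. Differentiation under the integral sign gives, in $L^2(\mu_{\lambda_0})$,
\begin{equation}\label{inversion}
u=\sum_{n=0}^\infty\beta_np_n,\qquad\beta_n=\frac1{\phi_\sigma(\lambda_0)}\,p_n\Big(-\frac{\ud}{\ud\lambda}\Big)\phi(\lambda)\Big|_{\lambda=\lambda_0}.
\end{equation}
The variance at $\lambda_0$ is $\sum_{n\ge1}\beta_n^2$, and the partial sums of this series are the Bhattacharyya bounds; see Blight and Rao (1974). When $\sigma$ is Lebesgue measure on $(0,\infty)$, \eqref{inversion} is the Laguerre inversion formula in Papadatos (2022). Since the measures $\mu_\lambda$ have the same null sets, Theorem \ref{theo.weyl} gives the following.

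\begin{theo}
{\rm (A)} In every family as above, if $\sum\beta_n^2\rho_n^2<\infty$, then the series \eqref{inversion} converges to the UMVUE almost surely under each $\mu_\lambda$.

\noindent{\rm (B)} Let $w_n=o(\rho_n^2)$ be positive and nondecreasing. There is such a family, with $\Theta=\RR$ and $\lambda_0=0$, and a parametric function with a bounded continuous UMVUE, for which $\sum\beta_n^2w_n<\infty$ and the series \eqref{inversion} diverges almost surely under each $\mu_\lambda$.
\end{theo}

The family in (B) is carried by a Cantor set. The sharpness proved here therefore refers to the class of all measures, and we make no claim that $\rho_n^2$ is needed for measures with a density.

\end{document}
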